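# On the Speedup from Sample-Size-Dependent Surrogate Losses: Reaching the Bayes Classifier Faster than Any Fixed Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Tao proposed to accelerate convergence to the Bayes optimal classifier by minimizing the loss $(1-z)_+^{1+\Delta}$, with $\Delta$ shrinking as the sample size $n$ grows. Can a convex loss that varies with $n$ really outperform the best fixed one? We prove that it can, by a power of $n$. We consider empirical risk minimization over trigonometric polynomials in $d\ge2$ variables, when the conditional probability has smoothness $\beta>1$ at the decision boundary and no smoothness elsewhere. Fixed convex losses obey a dichotomy. Losses of hinge type converge at the rate $n^{-2/(d+2)}$, whatever $\beta$ is. All others, including the modified hinge loss with any fixed $\Delta>0$, can converge arbitrarily slowly. In contrast, a suitable sequence $\Delta_n\to0$ attains the minimax rate $n^{-2\beta/(2\beta+d)}$, which becomes $1/n$ in the infinitely smooth case. All rates hold up to logarithmic factors.

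## I. Introduction

Most classification algorithms minimize a convex surrogate of the 0-1 loss over a hypothesis class that is chosen in advance. The surrogate is then the main design choice, and one would like to know how it affects the speed of convergence to the Bayes risk.

Zhang, Liu and Tao [1] attached two numbers to a loss, its *consistency intensity* $I$ and its *conductivity* $S$. For the modified hinge loss
$$\phi_\Delta(z)=(1-z)_+^{1+\Delta},$$
they found $I=1/2$ and $S^2=2\Delta/(1+\Delta)$. They concluded that letting $\Delta$ decrease with $n$ accelerates convergence, and stated the rate $n^{-5/4}$ for $\Delta=n^{-2}$. That derivation uses an expansion which is not uniform in $\Delta$ (Section IV-B). The idea nevertheless raises a question that, to our knowledge, has not been studied:

*Over a given universal hypothesis class, can a convex loss that depends on the sample size converge faster than every fixed convex loss?*

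A comparison of upper bounds cannot settle this, since it requires a lower bound for all fixed losses. We answer the question for trigonometric polynomials of growing degree $N$. Up to logarithmic factors, the results are as follows.

| Loss | Excess classification risk |
|---|---|
| Fixed, not of hinge type | arbitrarily slow (Theorem 4) |
| Fixed, of hinge type | $n^{-2/(d+2)}$ for the best $N$ (Theorem 3) |
| $\phi_{\Delta_n}$ with $N\Delta_n\to0$ | no better than $n^{-2/(d+2)}$ (Theorem 3) |
| $\phi_{\Delta_n}$ with $\Delta_n=n^{-1/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d)}$, which is minimax (Theorems 1, 2) |

Thus an optimal procedure can be built from losses each of which, used alone, has no rate at all.

**Advantages and Disadvantages.** The lower bounds cover every nonnegative convex Bayes-risk consistent margin loss. Each is witnessed by a single distribution that does not change with $n$. The upper bound needs no smoothness of the feature density, and the estimator solves one unconstrained convex program.

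On the other hand, the separation concerns unpenalized minimization over a global basis with a deterministic degree. We do not claim it for localized bases such as piecewise polynomials. The choice of $\Delta_n$ uses $\beta$, and the logarithmic factors are not optimized.

**Organization.** Section II gives the setting and discusses earlier work. Section III proves the upper and lower bounds. Section IV applies them to standard losses and to the choice of $\Delta$. Section V concludes.

## II. Preliminaries

### A. Notation

Let $d\ge2$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure $|\cdot|$ normalized to mass one. The pair $(X,Y)\in\mathbb T^d\times\{\pm1\}$ has law $P$, the feature $X$ has density $p$, and $\theta(x)=\mathbb E[Y\mid X=x]$. We write $P_n$ for the empirical measure of $n$ independent copies. The excess risk of a function $f$ is
$$\mathcal E(f)=R(f)-R^*=\int|\theta|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}\theta\}\,p .$$

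A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\kappa=-\phi'(0)>0$. Among convex margin losses, these are exactly the Bayes-risk consistent ones [2]. Put $R_\phi(f)=P\phi(Yf)$, $\hat R_\phi(f)=P_n\phi(Yf)$, and
$$C_\phi(\theta,z)=\tfrac{1+\theta}2\phi(z)+\tfrac{1-\theta}2\phi(-z).$$

Let $\mathcal F_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. The estimator $f_n$ is any measurable minimizer of $\hat R_\phi$ over $\mathcal F_N$, and is arbitrary if none exists.

The degree sequence $N=N_n$ is always *admissible*: $N_n\to\infty$, and $N_n^d(\log n)^a/n\to0$ for every $a$. The second condition excludes models whose dimension is close to or above the sample size.

Constants $c,C>0$ may change from line to line. They may depend on $d$, on the parameters $\beta,K$ below and on a fixed loss, but not on $n$, $N$ or $\Delta$. All statements are for sufficiently large $n$.

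### B. Regular Distributions and Losses of Hinge Type

**Definition 1.** Let $1<\beta<\infty$ and $K\ge2$. The class $\mathcal P(\beta,K)$ consists of the distributions with $1/K\le p\le K$ and $|\theta|\le1-1/K$ for which some $g$ with Hölder norm $\|g\|_{C^\beta}\le K$ satisfies
$$|g|+|\nabla g|\ge 1/K,\qquad \theta g\ge g^2/K,\qquad |\theta-\tanh g|\le K|g|^\beta .$$
For $\beta=\infty$, we require instead that $g$ be a trigonometric polynomial of degree at most $K$ with $|g|\le K$. The last condition is then replaced by $\theta=\tanh g$ on $\{|g|\le1/K\}$.

So the decision boundary is the hypersurface $\{g=0\}$, and the log-odds agree with $2g$ to order $\beta$ there. Away from the boundary, $\theta$ need only be measurable. Each $\mathcal P(\infty,K)$ is contained in $\mathcal P(\beta,K')$ for some $K'$.

The definition gives $|g|/K\le|\theta|\le C|g|$. Divide the torus into $N^d$ equal cubes, called *cells*. If a cell $Q$ meets $\{|g|\le1/(2K)\}$, then some partial derivative of $g$ is bounded away from zero on $Q$. Hence
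$$|Q\cap\{|g|\le t\}|\le CtN|Q|\quad\Big(t\le\frac1{2K}\Big),\qquad |\{|g|\le t\}|\le Ct\quad(t>0).\tag{1}$$
The second bound follows from the first with a fixed large $N$.

**Definition 2.** For $0\le\Delta\le1$, a *$\Delta$-hinge loss* is a loss that equals $\phi_\Delta$ on $[-1,1]$. A loss $\phi$ is *of hinge type* if $k_2\phi(k_1z)-k_3$ is a $0$-hinge loss for some $k_1,k_2>0$ and $k_3\ge0$.

This normalization only rescales the empirical minimizers, so it does not change the classifier.

### C. Earlier Work on Surrogate Risk Optimization

Zhang [3] and Bartlett, Jordan and McAuliffe [2] bounded the excess risk by the excess surrogate risk. The order of this transfer is linear for polyhedral losses [4] and a square root for the usual smooth losses [4], [5]. Smooth losses with a linear transfer were constructed in [6], [7]. These results compare two risks of the same function. They give no lower bound for an empirical minimizer.

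Mahdavi, Zhang and Jin [8] let the smoothing parameter of a hinge loss depend on $n$ and obtained upper bounds. Horowitz [9] accelerated the maximum score estimator with a *nonconvex* loss that contains a bandwidth. Our $\Delta$ plays a similar role. The exponent $2\beta/(2\beta+d)$ is itself familiar: Audibert and Tsybakov [10] attain it with local polynomial plug-in rules, for globally $\beta$-smooth regression functions and margin exponent one.

Negative results for all convex losses are known for halfspaces [11]–[13], where the class is not universal and the failure is one of consistency. We also use first-order optimality conditions for our lower bounds, as in [11], [13]. Two further tools come from classical harmonic analysis: Ingham's infinite product [14], and the outer-function cutoff associated with the Khinchin–Ostrowski theorem [15].

## III. The Rates of Convergence for Varying and Fixed Losses

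### A. Intuition

For $\Delta>0$, the conditional risk of $\phi_\Delta$ is minimized at
$$z^*(x)=\tanh\big(\operatorname{artanh}\theta(x)/\Delta\big).\tag{2}$$
This is a rewriting of the formula in [1]. For $\Delta=0$ we put $z^*=\operatorname{sgn}\theta$.

For fixed $\Delta>0$, the target $z^*$ inherits all the roughness of $\theta$. A polynomial that follows this roughness in one region can be forced to change sign in another. For $\Delta=0$, the target has a jump. A polynomial spreads the jump over a layer of width $1/N$ and can misplace the boundary by that amount.

When $\Delta$ is slightly larger than $1/N$, both effects disappear. The target is nearly constant away from the boundary, and its transition is wide enough to be resolved. The minimizer then behaves like a local regression with bandwidth $\Delta$.

### B. Empirical Minimizers over Trigonometric Polynomials

Let $M\in\{N,n\}$, $L=\log M$ and $\mathcal B=\{f\in\mathcal F_N:\|f\|_\infty\le M^{d+1}\}$. Divide each cell into $\lceil C_1L^2\rceil^d$ equal *subcells*, where $C_1$ is a large constant depending on $d$.

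Fix a real Schwartz function $V$ on $\mathbb R^d$ whose Fourier transform is $1$ on $[-1,1]^d$ and $0$ outside $[-2,2]^d$. Put $v_d=\int|\nabla V|$.

**Lemma 1.**

(a) For each cell $Q$, the set $\mathcal B$ contains a $CM^{-2}$-net for the supremum norm on $Q$, of log-cardinality at most $CL^{d+1}$.

(b) For $f\in\mathcal B$ and each cell $Q$, there are a sign $s$ and a subcell of $Q$ on which $sf\ge\frac12\sup_Q|f|-2M^{-2}$.

(c) For $f\in\mathcal F_N$ and $a\ge0$,
$$\sum_Q|Q|\Big(N^{-1}\sup_Q|\nabla f|-v_da\Big)_+\le C\|(|f|-a)_+\|_1 .$$

*Proof.* Let $q$ be the Taylor polynomial of $f\in\mathcal B$ of degree $k$ at the center of $Q$. Bernstein's inequality $\|\partial_jf\|_\infty\le N\|f\|_\infty$ gives
$$\sup_Q|f-q|\le M^{d+1}(\pi d)^{k+1}/(k+1)!\le M^{-2}$$
for $k=\lceil CL\rceil$. These polynomials lie in a ball of radius $2M^{d+1}$ in a space of dimension at most $(k+1)^d$. The volumetric covering bound gives (a).

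Markov's inequality gives $\sup_Q|\partial_jq|\le k^2N\sup_Q|q|$. So $sq\ge\frac12\sup_Q|q|$ on a subcell containing a maximum point of $|q|$, which gives (b).

For (c), use $\nabla f(x)=N\int f(x-y/N)\nabla V(y)\,dy$. Let $V^*(y)=\sup_{|y'-y|_\infty\le2\pi}|\nabla V(y')|$, which is integrable. For every $x'\in Q$,
$$N^{-1}\sup_Q|\nabla f|\le v_da+\int(|f|-a)_+(x'-y/N)\,V^*(y)\,dy .$$
Integrate over $x'\in Q$ and sum over the cells. ∎

Let $\Omega$ be the event that, for every subcell and each label, the empirical mass is within a factor $1\pm1/L$ of the true mass. Each true mass is at least $c(NL^2)^{-d}$. By Chernoff's bound and admissibility, $\Pr(\Omega^c)\le n^{-2}$.

**Lemma 2.** On $\Omega$, every Lipschitz function $h$ satisfies
$$|(P_n-P)h(Yf)|\le C_h(1+\|f\|_1)/L\qquad(f\in\mathcal F_N).$$
Moreover, on $\Omega$ a minimizer exists, $\|f_n\|_1\le C$, and $\|f_n\|_\infty\le CN^d$.

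*Proof.* Replace $f$ on each subcell by its value at the center. By Lemma 1(c) with $a=0$, this changes both averages by at most $C_h\|f\|_1/L^2$. For the resulting step function, the bound follows from the definition of $\Omega$.

Now take $h(z)=z_-$, the negative part. We have $\phi\ge\kappa h$ and $Ph(Yf)\ge c\|f\|_1$. Hence $\hat R_\phi(f)\le\phi(0)$ implies $\|f\|_1\le C$, and a minimizer exists by compactness. Finally, $\|f\|_\infty\le(2N+1)^d\|f\|_1$. ∎

**Lemma 3.** If $f_n$ is a minimizer, there are subgradients $s_i\in\partial\phi(Y_if_n(X_i))$ for which the numbers $t_i=Y_i(1+s_i/\kappa)$ satisfy
$$P_n[tw]:=\frac1n\sum_it_iw(X_i)=P_n[Yw]\qquad(w\in\mathcal F_N).\tag{3}$$
If $t_i\neq0$, then $t_if_n(X_i)>0$. For every index set $\mathcal I$ and $T>0$,
$$\frac1n\sum_{i\in\mathcal I}|t_i|\le\Big(1+\frac{\ell_T}\kappa\Big)\frac{\#\mathcal I}n+\frac{2\phi(0)}{\kappa T},\tag{4}$$
where $\ell_T$ is the largest modulus of a subgradient of $\phi$ on $[-T,T]$.

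*Proof.* Optimality gives subgradients with $\sum_is_iY_iw(X_i)=0$ for all $w\in\mathcal F_N$, which is (3). The sign statement follows from monotonicity of $\partial\phi$ and from $\partial\phi(0)=\{-\kappa\}$.

Put $m_i=Y_if_n(X_i)$. Taking $w=f_n$ gives $\sum_is_im_i=0$, while convexity and nonnegativity give $s_im_i\ge-\phi(0)$. Hence $\sum_i|s_im_i|\le2n\phi(0)$. Splitting according to whether $|m_i|\le T$ proves (4). ∎

### C. The Rate for the Modified Hinge Loss

In this subsection $\phi$ is a $\Delta$-hinge loss. Write $[f]$ for $f$ clipped to $[-1,1]$, and set
$$\rho(x,z)=C_\phi(\theta(x),z)-C_\phi(\theta(x),z^*(x)),\qquad\rho(f)=\int\rho(x,[f](x))\,p(x)\,dx .$$
On $[-1,1]$ the loss is $4$-Lipschitz, with values in $[0,4]$.

**Lemma 4.** For $|z|\le1$, we have $\rho(x,z)\ge\frac1{16}(|\theta|+\Delta)(z-z^*)^2$.

*Proof.* For $\Delta=0$, we have $\rho=|\theta||z-z^*|$ and the claim is clear. Let $\Delta>0$, and by symmetry let $\theta\ge0$. Put $\eta=(1+\theta)/2$ and $q(z)=-(1-z)^\Delta$. Then
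$$\partial_z\rho=(1+\Delta)\big[\eta q(z)+(1-\eta)(1+z)^\Delta\big].$$
Both terms increase in $z$, their sum vanishes at $z^*$, and $q$ is convex. Therefore
$$|\partial_z\rho|\ge\eta|q(z)-q(z^*)|\ge\tfrac\eta2\big(2^\Delta-(1-z^*)^\Delta\big)|z-z^*| .$$
Now $(1-z^*)^\Delta\le\min\{1,2^\Delta(1-\eta)/\eta\}$. So the coefficient of $|z-z^*|$ is at least $\frac12\max(\theta,\Delta/3)\ge(\theta+\Delta)/8$. Integrate from $z^*$ to $z$. ∎

The term $|\theta|$ in Lemma 4 allows an estimation bound that does not deteriorate as $\Delta\to0$.

**Lemma 5.** For every deterministic $\bar f\in\mathcal F_N$ with $|\bar f|\le1$,
$$\mathbb E\,\mathbf 1_\Omega\big\{\rho(f_n)+P_n(-1-Yf_n)_+\big\}\le C\Big(\rho(\bar f)+\frac{N^dL^{d+2}}n+\frac1{M^2}+\frac{\mathbf 1\{N\Delta<1\}}{N^2}\Big).$$

*Proof.* Let $h_f=\phi(Y[f])-\phi(Yz^*)$, so that $Ph_f=\rho(f)$. We have $\phi(z)\ge\phi([z])+(-1-z)_+$. On $\Omega$ we also have $f_n\in\mathcal B$, and hence
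$$\tfrac12\rho(f_n)+P_n(-1-Yf_n)_+\le P_nh_{\bar f}+\sup_{f\in\mathcal B}\big(\tfrac12Ph_f-P_nh_f\big).$$
The right side is always nonnegative, as one sees by taking $f=\bar f$. It suffices to bound its expectation, which we do cell by cell.

For a cell $Q$, put
$$b_Q=\Delta+\inf_Q|\theta|,\qquad\lambda_Q=\frac{\max(b_Q,1/N)}{512},\qquad r_Q=\frac{P(Q)}N\mathbf 1\{b_Q<1/N\}.$$
Let $h=\mathbf 1_Qh_f$. Then $|h|\le4$, and Lemma 4 gives $b_QPh^2\le256Ph$. Thus $\lambda_QPh^2\le\frac12Ph+r_Q$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\big\{n\lambda_Q(\tfrac12Ph-P_nh-r_Q)\big\}\le1 .$$
Applying Jensen's inequality over the net of Lemma 1(a) gives
$$\mathbb E\sup_{f\in\mathcal B}\big(\tfrac12Ph-P_nh\big)\le r_Q+\frac{CL^{d+1}}{n\lambda_Q}+\frac{CP(Q)}{M^2}.$$

On $Q$ we have $\lambda_Q\ge c(|g|+1/N)$. By (1),
$$\sum_Q\lambda_Q^{-1}\le CN^d\int\frac{dx}{|g|+1/N}\le CN^dL .$$
Cells with $r_Q>0$ occur only if $N\Delta<1$, and they lie in $\{|g|\le C/N\}$. Their $r_Q$ therefore sum to at most $CN^{-2}$. ∎

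We next construct the comparison function $\bar f$. We use the convention $\delta^\infty=0$ for $\delta<1$.

**Lemma 6.** For $0<\delta\le1/K$, there are a trigonometric polynomial $g_\delta$ and $\bar f\in\mathcal F_N$ with
$$\|g-g_\delta\|_\infty\le C\delta^\beta,\qquad|\bar f|\le1,\qquad\|\bar f-\tanh(g_\delta/\delta)\|_\infty\le C\delta^{-d}e^{-cN\delta}.$$

(a) If $\delta=\Delta$ and $N\Delta\ge\log^2n$, the last norm is at most $n^{-2}$, and $\rho(\bar f)\le C(\Delta^{2\beta}+e^{-c/\Delta}+n^{-2})$.

(b) If $\delta=(\log^2N)/N$ and $N\Delta\le1$, then $\rho(\bar f)\le CN^{-2}\log^4N$.

*Proof.* Take $g_\delta=g$ if $\beta=\infty$, and $g_\delta(x)=\int g(x-2\delta y)V(y)\,dy$ otherwise. All moments of $V$ of positive order vanish, which gives the first bound. Also, $g_\delta$ has degree at most $1/\delta$ and $\|\nabla g_\delta\|_\infty\le C$.

Bernstein's inequality and Taylor's series give $|\nabla g_\delta(x+iy)|\le Ce^{|y|_1/\delta}$. Hence $|\operatorname{Im}g_\delta|\le\pi\delta/4$ for $|y|_\infty\le c\delta$. On that strip, $\tanh(g_\delta/\delta)$ is holomorphic and has modulus at most one. Its Fourier coefficient at $k$ is therefore at most $e^{-c\delta|k|_1}$ in modulus. The partial sum of degree $N$ has uniform error $\epsilon\le C\delta^{-d}e^{-cN\delta}$. Divide this sum by $1+\epsilon$ to obtain $\bar f$.

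(a) Put $u=\operatorname{artanh}\theta$ and $z^\circ=\tanh(g_\Delta/\Delta)$. By (2), $z^\circ$ minimizes $C_\phi(\tanh g_\Delta,\cdot)$. Since $C_\phi$ is affine in its first argument,
$$\rho(x,z^\circ)\le4|\theta-\tanh g_\Delta|\,|z^\circ-z^*|\le C\Delta^{-1}(u-g_\Delta)^2e^{-2|g|/(K\Delta)}.$$
The second inequality uses $\tanh'v\le4e^{-2|v|}$, and the fact that every number between $u$ and $g_\Delta$ has modulus at least $|g|/K-C\Delta$.

For finite $\beta$, we have $|u-g_\Delta|\le C(|g|^\beta+\Delta^\beta)$, so by (1) the integral is at most $C\Delta^{2\beta}$. For $\beta=\infty$, we have $u=g_\Delta$ on $\{|g|\le1/K\}$, so the integral is at most $Ce^{-c/\Delta}$. Replacing $z^\circ$ by $\bar f$ costs at most $4n^{-2}$.

(b) Let $s=\operatorname{sgn}\theta$. Convexity between $s$ and $-s$ gives
$$\rho(x,\bar f)\le\rho(x,s)+2|\theta||\bar f-s| .$$
Here $|\bar f-s|\le Ce^{-2|g|/\delta}+N^{-2}$, so the second term integrates to at most $C\delta^2$.

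The first term vanishes if $\Delta=0$. Otherwise it is at most $C\Delta\le C/N$, because $|\phi_\Delta-\phi_0|\le C\Delta$ on $[-1,1]$. It is also at most $4|s-z^*|\le8e^{-2N|g|/K}$. By (1), it integrates to at most $CN^{-2}\log N$. ∎

We can now prove the upper bound. For $\beta=\infty$, the exponent $2\beta/(2\beta+d)$ is read as $1$.

**Theorem 1.** Let $\Delta_n=n^{-1/(2\beta+d)}$ if $\beta<\infty$, and $\Delta_n=(\log n)^{-2}$ if $\beta=\infty$. Let $N_n=\lceil\Delta_n^{-1}\log^2n\rceil$. Then, for every $K$, the minimizer of the empirical $\phi_{\Delta_n}$-risk satisfies
$$\sup_{P\in\mathcal P(\beta,K)}\mathbb E\,\mathcal E(f_n)\le Cn^{-2\beta/(2\beta+d)}(\log n)^{7d+4}.$$

*Proof.* Take $M=n$ and $\bar f$ from Lemma 6(a), and work on $\Omega$. Call a cell *central* if it meets $\{|g|\le\Delta/4\}$.

Outside the central cells, $|z^*|\ge\tanh(1/(4K))$. By Lemma 4, every misclassified point there has $|\theta|\le C\rho(x,[f_n])$. These cells contribute at most $C\rho(f_n)$ to $\mathcal E(f_n)$.

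On a central cell $Q$ we have $|g|\le\Delta/3$, $|g_\Delta|\le\Delta/2$ and $|\bar f|\le1/2$. In particular, the central cells have total measure at most $C\Delta$. Put $m_Q=\min(1,\sup_Q|f_n-\bar f|)$. At a misclassified point of $Q$,
$$\operatorname{sgn}(g)\tanh(g_\Delta/\Delta)\le m_Q+n^{-2},$$
and hence $|g|\le\tau_Q:=C(\Delta m_Q+\Delta n^{-2}+\Delta^\beta)$. By (1), the cell contributes at most $CN\tau_Q^2|Q|$.

Apply Lemma 1(b) to $f_n-\bar f\in\mathcal B$. Since $|\bar f|\le1/2$ on $Q$, there is a subcell on which $|[f_n]-\bar f|\ge m_Q/2-2n^{-2}$. Thus
$$m_Q^2|Q|\le CL^{2d}\int_Q([f_n]-\bar f)^2+Cn^{-4}|Q| .$$
Lemma 4 gives $\Delta\int([f_n]-\bar f)^2\le C(\rho(f_n)+\rho(\bar f))$. Summing over the cells, we obtain
$$\mathcal E(f_n)\le CN\Delta\Big\{L^{2d}\big(\rho(f_n)+\rho(\bar f)\big)+\Delta^{2\beta}+n^{-4}\Big\}.\tag{5}$$

Take expectations, and use Lemmas 5 and 6(a) together with $\Pr(\Omega^c)\le n^{-2}$. This gives
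$$\mathbb E\,\mathcal E(f_n)\le CL^{2d+2}\big(\Delta^{2\beta}+e^{-c/\Delta}+N^dL^{d+2}/n\big).$$
Substituting $\Delta_n$ and $N_n$ proves the theorem. ∎

A standard testing argument shows that the exponent cannot be improved.

**Theorem 2.** For $K\ge K_0(\beta,d)$, every learning rule $\hat f$ satisfies
$$\sup_{P\in\mathcal P(\beta,K)}\mathbb E\,\mathcal E(\hat f)\ge cn^{-2\beta/(2\beta+d)}.$$

*Proof.* Take $p=1$ and $\theta=\tanh g$. For finite $\beta$, let $h=n^{-1/(2\beta+d)}$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Choose at least $ch^{1-d}$ points $a_j$ on $\{x_1=0\}$ that are $4h$-separated in the maximum norm, and put
$$g_\omega(x)=\sin x_1+h^\beta\sum_j\omega_j\zeta\big((x-a_j)/h\big),\qquad\omega_j\in\{\pm1\}.$$
Since $\beta>1$, these distributions belong to $\mathcal P(\beta,K)$.

Changing one sign gives a Kullback–Leibler divergence of at most $Cnh^{2\beta+d}=C$ between the sample laws. So every test of $\omega_j$ has average error at least $c$. On the set
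$$\{|x-a_j|_\infty\le h,\ |x_1|\le h^\beta/2\},$$
which has measure $ch^{\beta+d-1}$, we have $\omega_j\theta\ge ch^\beta$. At each point of this set, $\operatorname{sgn}\hat f(x)$ is a test of $\omega_j$. Averaging over $\omega$ and summing over $j$ gives an excess risk of at least $ch^{2\beta}$.

For $\beta=\infty$, the same argument with $g_\pm=\sin x_1\pm n^{-1/2}$ gives $c/n$. ∎

### D. The Rate for Losses of Hinge Type

**Theorem 3.** Put $\varepsilon=N^{-2}+N^d/n$.

(a) For every loss of hinge type, $\sup_{P\in\mathcal P(\beta,K)}\mathbb E\,\mathcal E(f_n)\le C\varepsilon(\log N)^{d+2}$.

(b) There are $K$ and $P_0\in\mathcal P(\infty,K)$, depending only on $d$, under which
$$\mathbb E\,\mathcal E(f_n)\ge c\,\varepsilon\,(\log N)^{-2d-2}$$
for every loss of hinge type and every admissible degree sequence. The same lower bound holds for $\phi_{\Delta_n}$ whenever $N_n\Delta_n\to0$.

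Note that $\varepsilon\ge n^{-2/(d+2)}$, and that this order is attained at $N\asymp n^{1/(d+2)}$.

*Proof.* Take $M=N$, and normalize a loss of hinge type to be $0$-hinge. For such a loss $\mathcal E(f)\le\rho(f)$, so (a) follows from Lemmas 5 and 6(b). We prove (b) in four steps.

*Step 1: the gradient is controlled on most cells.* On $\Omega$, consider the subcell and the sign $s$ that Lemma 1(b) gives for $f_n$ and a cell $Q$. The sample points in this subcell with label $-s$ have empirical mass at least $c|Q|L^{-2d}$. Each of them satisfies $(-1-Yf_n)_+\ge\frac12(\sup_Q|f_n|-3)_+$. Hence
$$\|(|f_n|-3)_+\|_1\le CL^{2d}P_n(-1-Yf_n)_+ .$$

Put $\Lambda=3v_d+1$ and $r=1/(8\Lambda)$, which depend only on $d$. Call $Q$ *bad* if $\sup_Q|\nabla f_n|>\Lambda N$. Lemmas 1(c), 5 and 6(b) give
$$\mathbb E\big[\mathbf 1_\Omega\cdot\#\{\text{bad cells}\}\big]\le CN^d\varepsilon L^{3d+2}.\tag{6}$$
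If $|f_n(x)|\ge1/2$ and the ball of radius $3r/N$ about $x$ meets no bad cell, then $f_n$ keeps its sign on that ball.

*Step 2: the distribution.* With $\operatorname{sinc}s=(\sin s)/s$, define
$$U(s)=\prod_{j\ge1}\operatorname{sinc}^2\!\Big(\frac s{6j^{3/2}}\Big),\qquad W_1(s)=(r-s)\,U(s)\operatorname{sinc}^6(\xi\sqrt s).$$
Both functions are entire, of exponential type less than one. On the real line, the factors of $U$ with $j\le(|s|/(6e))^{2/3}$ are at most $e^{-2}$. Also, $0\le\operatorname{sinc}^6(\xi\sqrt s)\le e^{6\xi\sqrt{|s|}}$. So both functions are $O(e^{-c|s|^{2/3}})$, and $(r-s)W_1(s)\ge0$.

By dominated convergence, as $\xi\to\infty$,
$$\xi^4\int_0^\infty sW_1(s)\,ds\to r\int_0^\infty v\operatorname{sinc}^6(\sqrt v)\,dv>0 .$$
Fix $\xi$ so that the left side is positive. Choose $p_\pm>0$ with $p_++p_-=2$, and with $p_-$ so small that
$$p_+\int_0^\infty sW_1(s)\,ds+p_-\int_{-\infty}^0sW_1(s)\,ds>0.\tag{7}$$
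Let $P_0$ have $\theta=\tanh(\sin x_1)$, with density $p_+$ where $\sin x_1>0$ and $p_-$ elsewhere.

*Step 3: a local test.* For $W\in\{W_1,-U\}$ and $a\in\mathbb T^d$, let $w_a$ be the periodization of
$$W(N(x_1-a_1))\prod_{j\ge2}U(N(x_j-a_j)).$$
By the Paley–Wiener theorem, $w_a\in\mathcal F_N$. We have $|w_a|\le C$, $\|w_a\|_1\le CN^{-d}$ and $\operatorname{Var}(Yw_a)\asymp N^{-d}$.

Let $\Gamma_a=\{|x-a|_\infty\le L^2/N\}$. Outside $\Gamma_a$ we have $|w_a|\le N^{-d-2}$. Inside it, $w_a$ is within $N^{-d-2}$ of the displayed product.

For a constant $c_1>0$, let $H_a$ be the event that $\Omega$ holds and
$$P_n[Yw_a]\ge c_1N^{-d-1},\qquad\Delta P_n|w_a|\le\sqrt{N\Delta}\,N^{-d-1}.$$
The last condition is automatic for $\Delta=0$. Otherwise it fails with probability at most $C\sqrt{N\Delta}=o(1)$.

We claim that on $H_a$ some sample point $x\in\Gamma_a$ satisfies
$$|f_n(x)|\ge\tfrac12\qquad\text{and}\qquad f_n(x)\,W(N(x_1-a_1))>0.\tag{8}$$
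Indeed, $|t_i|\le C\Delta$ whenever $|f_n(X_i)|<1/2$, and $P_n|t|\le C$ by (4). If no point satisfied (8), the sign statement of Lemma 3 would give
$$P_n[tw_a]\le C\Delta P_n|w_a|+CN^{-d-2}=o(N^{-d-1}),$$
which contradicts (3).

*Step 4: counting errors.* Let $\sigma=(N^d/n)^{1/2}$. By the Berry–Esseen theorem, the distribution function of the standardized $P_n[Yw_a]$ is within $C\sigma=o(1)$ of the normal one. We use centers $a$ whose tripled boxes are disjoint, so that each cell meets at most one doubled box.

Suppose first that $\sigma\le4L^2/N$. Take $W=W_1$ and $m\asymp(N/L^2)^{d-1}$ centers with $a_1=0$. Rescaling and (7) give $P_0[Yw_a]=(c_2+o(1))N^{-d-1}$ with $c_2>0$. Hence $\Pr(H_a)\ge1/3$ for $c_1=c_2/2$.

The point in (8) has either $f_n(x)\ge1/2$ and $x_1<r/N$, or $f_n(x)\le-1/2$ and $x_1>r/N$. Suppose the doubled box meets no bad cell. By Step 1, it contains a misclassified ball of radius $r/(2N)$ on which $|\theta|\ge c/N$. The center is $x-(2r/N)e_1$ in the first case and $x$ in the second. The right side of (6) is $o(m)$, so
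$$\mathbb E\,\mathcal E(f_n)\ge cmN^{-d-1}\ge c\,\varepsilon L^{-2d-2}.$$

Suppose next that $\sigma>4L^2/N$. Take $W=-U$ and $m\asymp\sigma(N/L^2)^d$ centers with $a_1\in[\sigma,2\sigma]$. The mean of $P_n[Yw_a]$ is at least $-C\sigma N^{-d}$, and its standard deviation is at least $c\sigma N^{-d}$. Hence $\Pr(H_a)\ge c$.

The point in (8) now has $f_n(x)\le-1/2$, while $\theta\ge c\sigma$ on the doubled box. If that box meets no bad cell, it contributes at least $c\sigma N^{-d}$ to the excess risk. By admissibility, the right side of (6) is again $o(m)$. Thus
$$\mathbb E\,\mathcal E(f_n)\ge cm\sigma N^{-d}\ge c\,\varepsilon L^{-2d}.\qquad∎$$

### E. Slow Convergence for All Other Losses

A polynomial in $\mathcal F_N$ is orthogonal to $\gamma_N(x)=\cos((N+1)x_1)$. We need a version of this fact that tolerates the removal of large values. For an arc $J$, let $\Sigma=\{x:x_2\in J\}$, and let $\mu$ be the uniform probability measure on $\Sigma$.

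**Lemma 7.** Let $f\in\mathcal F_N$, let $\tau$ be a measurable function on $\Sigma$ with $\inf\tau>0$, and let $G=\{x\in\Sigma:|f|>\tau\}$. Then
$$\Big|\int_{\Sigma\setminus G}f\gamma_N\,d\mu\Big|\le\int_G\tau\,d\mu+\Big(2\int_{\Sigma\setminus G}f^2\,d\mu\int_G\log\frac{|f|}\tau\,d\mu\Big)^{1/2}.$$

*Proof.* Fix all coordinates but $x_1$, and put $v=\int_G\log(|f|/\tau)\,dx_1$. Let $w$ be the outer function on the circle with modulus $\min(1,\tau/|f|)$ and positive mean. It is bounded by one, has no negative frequencies, and has mean $e^{-v}$. Hence $\|1-w\|_2^2\le2v$.

The function $F=fe^{i(N+1)x_1}$ has only positive frequencies, so $\int Fw\,dx_1=0$. Therefore
$$\int_{G^c}F\,dx_1=\int_{G^c}F(1-w)\,dx_1-\int_GFw\,dx_1 .$$
On $G$ we have $|Fw|=\tau$. Take real parts and apply the Cauchy–Schwarz inequality, first in $x_1$ and then in the remaining coordinates. ∎

**Lemma 8.** Let $\phi$ be a loss that is not of hinge type. There are an arc $B$ with complement $A$, a density $p$ with $0<\inf p\le\sup p\le2$, and numbers $0<\theta_0\le\bar\theta-b<\bar\theta+b<1$, all depending only on $\phi$, with the following property.

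Fix an arc $J$ and a measurable $\theta^\flat$ with values in $[\theta_0,\bar\theta+b]$. Split $\Sigma$ into $\Sigma_A$ and $\Sigma_B$ according to whether $x_1\in A$ or $x_1\in B$. At sample size $n$, use the density $p$ and
$$\theta=\bar\theta+b\gamma_{N_n}\ \text{ on }\Sigma_A,\qquad\theta=\theta_0\ \text{ on }\Sigma_B,\qquad\theta=\theta^\flat\ \text{ off }\Sigma .$$
Then $\Pr(|\{f_n<0\}|\ge\delta)\to1$ for some $\delta>0$.

*Proof. Step 1: the parameters.* There is $z_0>0$ such that $\phi$ is differentiable at $\pm z_0$ and
$$\phi'(-z_0)<\phi'(z_0)<0 .$$
Otherwise, let $z_1=\sup\{z:\phi'_+(z)<0\}>0$. Then $\phi'(-z)=\phi'(z)$ for almost every $z\in(0,z_1)$, so $\phi$ is affine on $(-z_1,z_1)$. Nonnegativity forces $z_1<\infty$, and $z_1$ minimizes $\phi$. This would make $\phi$ a loss of hinge type.

Put
$$\alpha=\frac{\phi'(z_0)-\phi'(-z_0)}2,\qquad\alpha'=-\frac{\phi'(z_0)+\phi'(-z_0)}2,$$
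so that $0<\alpha<\alpha'$. Define $\bar\theta=\alpha/\alpha'$, $b=\frac12\min(\bar\theta,1-\bar\theta)$, $\nu=b\alpha'$ and $m_0=C_\phi(\bar\theta,z_0)$. Then
$$\partial_zC_\phi(\bar\theta+b\cos s,z_0)=-\nu\cos s.\tag{9}$$
Consequently, for a small fixed $a>0$, the mean over $s$ of $C_\phi(\bar\theta+b\cos s,z_0+a\cos s)$ equals $m_0-8\iota$ with $\iota>0$. Choose an open arc $B$ with $|B|\le1/4$ and $2\nu z_0|B|\le\iota$.

By Runge's theorem, $1/\zeta$ can be approximated uniformly on $\{e^{is}:s\in A\}$ by an algebraic polynomial $H(\zeta)$. The function
$$f^\sharp(x)=z_0+a\operatorname{Re}\big(e^{-iNx_1}H(e^{ix_1})\big)$$
is bounded uniformly in $N$, belongs to $\mathcal F_N$ for large $N$, and is close to $z_0+a\gamma_N$ on $\Sigma_A$. Fix $H$ so that
$$\limsup_n\int_{\Sigma_A}C_\phi(\theta,f^\sharp)\,d\mu\le|A|m_0-5\iota .$$

Let $p$ equal $p_A$ for $x_1\in A$ and $p_B$ for $x_1\in B$. Take $p_B/p_A\le1$ so small that $(p_B/p_A)\,\phi(\pm f^\sharp)\le\iota$ everywhere, for all $N$.

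The number $\theta_0$ is chosen in Step 4. The constants in Steps 2 and 3 do not depend on $\theta_0$, $J$ or $\theta^\flat$.

*Step 2: the minimizer has small risk on $\Sigma$.* For $0\le\vartheta\le\bar\theta+b$ we have $C_\phi(\vartheta,z)\ge c|z|$. So all minimizers of these conditional risks lie in a bounded symmetric open interval, which contains $z_0$.

Let $\tilde\phi(z)=\inf_y\{\phi(y)+\ell|z-y|\}$, with $\ell$ so large that $\tilde\phi=\phi$ on this interval. Then $\tilde\phi$ is a Lipschitz loss, $\tilde\phi\le\phi$, and the minimal conditional risks for these $\vartheta$ are unchanged.

Let $z^\flat(x)$ be the smallest minimizer of $C_\phi(\theta^\flat(x),\cdot)$. Let $v$ and $f^\flat$ be the Fejér means of degree $\lfloor N/2\rfloor$ of $\mathbf 1_J(x_2)$ and $z^\flat$. Then $\bar f=vf^\sharp+(1-v)f^\flat$ belongs to $\mathcal F_N$ and is uniformly bounded. Its $L^1$ distance from $\mathbf 1_\Sigma f^\sharp+\mathbf 1_{\Sigma^c}z^\flat$ tends to zero.

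Lemma 2 and Chebyshev's inequality give
$$R_{\tilde\phi}(f_n)\le\hat R_\phi(f_n)+o_P(1)\le R_\phi(\bar f)+o_P(1).$$
Off $\Sigma$, the function $z^\flat$ is pointwise optimal. Hence, with probability tending to one,
$$\int_\Sigma C_{\tilde\phi}(\theta,f_n)\frac p{p_A}\,d\mu\le|A|m_0-3\iota.\tag{10}$$
In particular $\int|f_n|\,d\mu\le M_1$, where $M_1$ depends only on $\phi$.

*Step 3: the minimizer is large on part of $\Sigma_B$.* We show that (10) implies
$$\mu(\Sigma_B\cap\{|f_n|>z_0\})\ge\delta_0\tag{11}$$
for some $\delta_0>0$ depending only on $\phi$.

Fix $\epsilon\in(0,1)$, and for $y\ge0$ put
$$\Phi_T(y)=\min(y,T)^2/T+T\log^+(y/T).$$
Summing over $T=1,2,4,\dots$ gives $\sum_T\Phi_T(y)\le Cy$. Hence some $T$ with $1\le T\le T_0=T_0(\epsilon,M_1)$ satisfies $\int_{\Sigma_A}\Phi_T(|f_n|)\,d\mu\le\epsilon$.

Use Lemma 7 with $\tau=T$ on $\Sigma_A$ and $\tau=z_0$ on $\Sigma_B$. Write $G_A$ and $G_B$ for the two parts of $G$. Then
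$$T\mu(G_A)\le\epsilon,\qquad\int_{\Sigma\setminus G}f_n^2\,d\mu\le T\epsilon+z_0^2,\qquad\int_{G_A}\log\frac{|f_n|}T\,d\mu\le\frac\epsilon T .$$
Suppose that (11) fails for $\delta_0=z_0\epsilon^2/(M_1T_0^2)$. Since $\log y\le\sqrt y$,
$$\int_{G_B}\log\frac{|f_n|}{z_0}\,d\mu\le\Big(\frac{M_1\mu(G_B)}{z_0}\Big)^{1/2}\le\frac\epsilon T .$$
Lemma 7, together with $|f_n|\le z_0$ on $\Sigma_B\setminus G$, now gives
$$\Big|\int_{\Sigma_A\setminus G}f_n\gamma_N\,d\mu\Big|\le2z_0|B|+C\sqrt\epsilon .$$

By (9) and convexity, on $\Sigma_A$ we have
$$C_{\tilde\phi}(\theta,f_n)\ge C_\phi(\theta,z_0)-\nu\gamma_N\,(f_n-z_0).$$
Integrate this over $\Sigma_A\setminus G$, and use nonnegativity on the rest of $\Sigma$. The left side of (10) is then at least $|A|m_0-\iota-C\sqrt\epsilon-C/N$. For a small fixed $\epsilon$ this contradicts (10), so (11) holds.

*Step 4: the minimizer takes negative values.* Choose
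$$\theta_0=\min\{1/2,\ \bar\theta-b,\ \alpha\delta_0/(40\kappa)\},$$
and put $q=P(\Sigma_B)$. Fix a trigonometric polynomial $\chi\ge\mathbf 1_{\Sigma_B}$ with $\int(\chi-\mathbf 1_{\Sigma_B})p\le\theta_0q$. By (3), with probability tending to one,
$$P_n[t\chi]=P_n[Y\chi]\le3\theta_0q .$$

The sets $\{f<0\}$ and $\{f>z_0\}$ with $f\in\mathcal F_N$ form classes of VC dimension $O(N^d)=o(n)$. Their empirical masses therefore approach their true masses uniformly, also after intersection with a fixed event.

Suppose that $|\{f_n<0\}|<\delta$. By Lemma 3, the fraction of indices with $t_i<0$ is at most $2\delta+o_P(1)$. In (4), take $T$ large and then fix $\delta$ small. This gives $P_n[t_-\chi]\le\theta_0q$, and hence
$$P_n[t_+\mathbf 1_{\Sigma_B}]\le4\theta_0q .$$

At a sample point with $f_n(X_i)>z_0$, we have $t_i\ge1+\phi'(z_0)/\kappa$ if $Y_i=1$, and $t_i\ge-1-\phi'(-z_0)/\kappa$ if $Y_i=-1$. These two bounds sum to $2\alpha/\kappa$, so one of them is at least $\alpha/\kappa$. Each label has conditional probability at least $1/4$ on $\Sigma_B$. Therefore
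$$\frac\alpha{4\kappa}P(\Sigma_B\cap\{f_n>z_0\})\le4\theta_0q+o_P(1).$$

The density is constant on $\Sigma_B$. So, outside an event of vanishing probability,
$$\mu(\Sigma_B\cap\{f_n>z_0\})\le20\kappa\theta_0/\alpha\le\delta_0/2 .$$
We may also take $\delta\le|J|\delta_0/2$, so that $\mu(f_n<0)<\delta_0/2$. Together these bounds contradict (11). ∎

**Theorem 4.** Let $\phi$ be a loss that is not of hinge type. There is $K$ with the following property. For every admissible degree sequence and every positive sequence $a_n\to0$, some $P\in\mathcal P(\infty,K)$ with $\theta\ge1/K$ everywhere satisfies
$$\mathbb E\,\mathcal E(f_n)\ge a_n\quad\text{for infinitely many }n .$$

*Proof.* Use the objects of Lemma 8, and start from $\theta^{(0)}=\bar\theta$ and $n_0=1$.

At stage $j$, choose an arc $J_j$, disjoint from the earlier arcs, with $|J_j|\le2^{-j}/(16n_{j-1})$. Apply Lemma 8 with $\theta^\flat=\theta^{(j-1)}$ to obtain $\delta_j$. Choose $n_j>n_{j-1}$ so large that the probability in that lemma is at least $3/4$ and $a_{n_j}\le\theta_0p_B\delta_j/2$. Let $\theta^{(j)}$ be the regression function that the lemma uses at sample size $n_j$.

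Let $P$ have density $p$ and regression function $\theta=\lim_j\theta^{(j)}$. It belongs to $\mathcal P(\infty,K)$, with $g\equiv1$ and $K$ depending only on $\phi$.

The functions $\theta$ and $\theta^{(j)}$ differ on a set of probability at most $1/(8n_j)$. So the corresponding samples of size $n_j$ are within total variation distance $1/8$. With probability at least $1/2$ under $P$, we thus have $|\{f_{n_j}<0\}|\ge\delta_j$. On that event, $\mathcal E(f_{n_j})\ge\theta_0p_B\delta_j\ge2a_{n_j}$. ∎

In this construction the Bayes classifier is constant, and the noise rate is bounded away from $1/2$.

## IV. Applications

### A. Comparison of Losses

*Example 1 (hinge loss).* By Theorem 3, its best worst-case exponent on $\mathcal P(\beta,K)$ is $2/(d+2)$, for every $\beta>1$ and all large $K$. It gains nothing from additional smoothness.

*Example 2 (differentiable losses).* A loss of hinge type has a corner. Hence Theorem 4 applies to every differentiable loss. This includes the logistic, exponential and square losses, and $\phi_\Delta$ for each fixed $\Delta>0$. In this setting the hinge loss is therefore superior to the logistic and exponential losses, as [1] suggested.

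*Example 3 (maximal intensity is not enough).* The loss $\phi(z)=\max(3-2z,\,2-z,\,0)$ has $\phi(0)-\inf_zC_\phi(\theta,z)=2\theta$ for small $\theta>0$. Its consistency intensity is thus $1$, like that of the hinge loss. It is not of hinge type, so it can converge arbitrarily slowly.

The following statement answers the question of Section I.

**Theorem 5.** For every fixed loss and every admissible degree sequence, there is $P\in\bigcup_K\mathcal P(\infty,K)$, whose Bayes classifier is the sign of an element of $\mathcal F_1$, such that
$$\mathbb E\,\mathcal E(f_n)\ge cn^{-2/(d+2)}(\log n)^{-2d-2}\quad\text{for infinitely many }n .$$
In contrast, for every $P\in\bigcup_K\mathcal P(\infty,K)$, the loss $\phi_{\Delta_n}$ with $\Delta_n=(\log n)^{-2}$ and $N_n=\lceil\log^4n\rceil$ gives
$$\mathbb E\,\mathcal E(f_n)=O\big(n^{-1}(\log n)^{7d+4}\big).$$

*Proof.* For the first claim, use Theorem 3(b) if the loss is of hinge type and Theorem 4 otherwise. The second claim is Theorem 1 with $\beta=\infty$. ∎

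The distributions in the lower bound belong to every smoothness class, for a suitable $K$. The separation is therefore polynomial for each finite $\beta>1$ as well.

### B. $\mathrm{SVM}_\Delta$: Choosing the Modification Parameter

The transform $\psi_\Delta(\theta)=1-\inf_zC_{\phi_\Delta}(\theta,z)$ is convex, with $\psi_\Delta(0)=0$ and $\psi_\Delta(1)=1$. Hence $\psi_\Delta(\theta)\le\theta$ for every $\Delta$. The approximation $\psi_\Delta(\theta)\approx(\theta/S)^2$ used in [1] must therefore fail when $\theta\gg\Delta$, and it does not yield the rate $n^{-5/4}$. In our setting, the schedule $\Delta_n=n^{-2}$ satisfies $N_n\Delta_n\to0$. By Theorem 3(b), it does not improve on the exponent of the hinge loss.

The conductivity matters for a different reason: $S^2\asymp\Delta$ is the bandwidth of the estimator. When it is matched to the resolution $1/N$ of the class, inequality (5) transfers surrogate risk to classification risk almost linearly, although the intensity is only $1/2$. At the same time, the approximation bound falls from about $N^{-2}$ for the hinge loss to about $N^{-2\beta}$.

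## V. Conclusions and Future Work

Over trigonometric polynomials, letting a convex loss depend on the sample size improves the rate of convergence to the Bayes classifier by a power of $n$. Among fixed losses, only those of hinge type have a guaranteed rate, and that rate saturates at $n^{-2/(d+2)}$. The modified hinge loss, with a properly chosen $\Delta_n$, is minimax optimal up to logarithmic factors.

Several questions remain open. Our bounds do not describe the transition in which $N\Delta$ lies between a constant and $\log^2n$. It would be useful to select $\Delta$ from the data without knowing $\beta$. We also do not know whether a similar separation holds for penalized kernel machines.
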